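# On the size of the Lagrange multiplier under Abadie-type second-order constraint qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract**

Haeser and Ramos proposed a cone inclusion as the weakest constraint qualification for the weak second-order optimality condition (WSOC), together with an Abadie-type condition implying it. We show that neither guarantees WSOC at local minimizers. They guarantee it up to an arbitrary error $\varepsilon>0$, and we determine how large the Lagrange multiplier must then be. For $n\ge4$ variables and $C^2$ objectives, its worst-case order under the Abadie-type condition is exactly $\varepsilon^{-(2^d-1)}$. Here $d=n-1$ for $C^2$ or $C^3$ constraints, $d=n-2$ for $C^4$ or quadratic constraints, and $d=n-3$ if Guignard's condition also holds. For $C^2$ constraints, with or without Guignard's condition, we find the exact exponent for every prescribed Jacobian. We also identify what must be added to the inclusion to obtain the weakest constraint qualification for WSOC.

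**Keywords:** Nonlinear optimization, constraint qualifications, second-order optimality conditions, facial reduction.

**Mathematics Subject Classification** 90C30 · 90C46 · 90C22

## 1 Introduction

We consider the nonlinear program

$$\text{minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad g(x)\le0, \tag{1}$$

with $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$ of class $C^2$. Its feasible set is $\Omega$.

A numerical method for (1) typically carries one multiplier estimate. The second-order test suited to it is the *weak second-order optimality condition* (WSOC): for some Lagrange multiplier, the Hessian of the Lagrangian is positive semidefinite on the kernel of the Jacobian of the active constraints.

A local minimizer may fail this test even under the Mangasarian-Fromovitz constraint qualification (MFCQ), see [3, 4]. It passes if MFCQ holds and the rank of that Jacobian is locally constant [2], or increases by at most one [9]. In the latter result, MFCQ has recently been replaced by a weaker condition of constant rank type [1].

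Haeser and Ramos [7] looked for the weakest constraint qualification (CQ) for WSOC. They use a second-order normal cone $N_2$, a tangent cone $T_{2,W}$ and a linearized cone $L_{2,W}$. Their Theorem 3.1 states that WSOC holds for every objective locally minimized at a given point if, and only if,

$$N_2\subseteq L_{2,W}^\circ. \tag{W}$$

They also introduce the Abadie-type condition

$$T_{2,W}=L_{2,W}, \tag{A}$$

which implies (W) and follows from the assumptions of [2].

However, formula (16) of [7] identifies $L_{2,W}^\circ$ with a cone of which it is only the closure. To see that this matters, consider the problem

$$\text{minimize } y+x_0x_1+|x_0|^3\quad\text{subject to}\quad -y\le0,\quad x_1^2-x_0y\le0. \tag{2}$$

Feasible points satisfy $|x_0x_1|\le(y+|x_0|^3)/2$, so the origin is the only global minimizer. The proof of Theorem 3.1 below shows that (A) and Guignard's CQ hold there. The multipliers are $(1,\mu)$ with $\mu\ge0$. On the plane $y=0$, the Hessian of the Lagrangian is $\left(\begin{smallmatrix}0&1\\1&2\mu\end{smallmatrix}\right)$, so WSOC fails.

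In (2), the negative eigenvalue tends to zero as $\mu\to\infty$. Since algorithms test WSOC only up to a tolerance $\varepsilon$, one may hope that (A) still suffices in practice. This depends on the size of the multiplier that is needed, and our purpose is to determine that size.

Under (A), the worst-case order is $\varepsilon^{-(2^d-1)}$ for an integer $d$. Theorem 3.1 computes $d$ for $C^2$ constraints with any prescribed Jacobian, both with and without Guignard's CQ. Theorem 3.2 computes it in terms of $n\ge4$ alone, and shows that the answer changes between $C^3$ and $C^4$ constraints. Theorem 3.3 corrects the characterization in [7]. For a fixed system of constraints, either WSOC holds for all objectives minimized at the point, or some such objective needs multipliers of order at least $1/\varepsilon$.

Several tools come from semidefinite programming. Facial reduction is due to Borwein and Wolkowicz [5]. Sturm [13] proved that $d$ reduction steps give an error bound with exponent $2^{-d}$, and showed sharpness with a chain of repeated squarings that we also use. Approaching the semidefinite cone by successive Schur complements is studied in [8]. Condition (P) in Section 3.3 is a polyhedral form of Pataki's closedness criterion [10]. Our contribution is to determine how much of this degeneracy is compatible with the constraint qualifications, which tie the Hessians to the geometry of $\Omega$.

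Section 2 contains definitions and auxiliary results. Section 3 gives the upper bounds, the matching examples and the corrected characterization. Section 4 concludes.

**Notations:** We write $Ax^2=\langle x,Ax\rangle$ and use the trace inner product on symmetric matrices. The relation $A\succeq B$ on $E$ means that $Ax^2\ge Bx^2$ for all $x\in E$. For a subspace $E$, $\mathrm{Sym}(E)$ is the space of symmetric matrices with range in $E$, identified with the quadratic forms on $E$. Its positive semidefinite cone is $\mathrm{Sym}_+(E)$. The polar of a cone $K$ is $K^\circ$. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 2 Approximate Second-order Conditions for Nonlinear Optimization

We place the feasible point at the origin and discard the inactive constraints. A *system* is a map $G=(h,g)$ with $G(0)=0$, and $\Omega=G^{-1}(K)$, where $K=\{0\}^m\times\mathbb R^p_-$. An objective is *admissible* if it is $C^2$ and has a local minimum on $\Omega$ at $0$. Put

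$$J=G'(0),\qquad H(\lambda)=\sum_i\lambda_i\nabla^2G_i(0),\qquad Q(Z)=\big(\langle\nabla^2G_i(0),Z\rangle\big)_i.$$

The linearized cone is $L_1=J^{-1}(K)$. Its lineality space is the critical subspace $S=\ker J$. The sets of Lagrange multipliers and of singular multipliers are

$$\Lambda_f=\{\lambda\in K^\circ:\nabla f(0)+J^T\lambda=0\},\qquad\Lambda_0=\{\nu\in K^\circ:J^T\nu=0\}.$$

The following integers depend only on $m$, $p$ and $J$:

$$s=\dim S,\qquad \ell=\dim L_1-s,\qquad k=\dim\Lambda_0. \tag{3}$$

MFCQ means that $k=0$. Let $T_1$ be the Bouligand tangent cone to $\Omega$ at $0$. Abadie's CQ is $T_1=L_1$, and Guignard's CQ is $T_1^\circ=L_1^\circ$.

We now recall the cones of [7]. A pair $(w,W)$ lies in $N_2$ if $\langle w,x\rangle+\frac12Wx^2\le o(\|x\|^2)$ for $x\in\Omega$. The linearized cone is

$$L_{2,W}=\{(z,Z):Z\in\mathrm{Sym}_+(S),\ Jz+Q(Z)\in K\}.$$

A pair $(z,r)$ lies in Penot's projective second-order tangent cone $T_2^{proj}(v)$ [11] if there are $t_j,\sigma_j>0$ and $z_j\to z$ with

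$$t_jv+\sigma_jz_j\in\Omega,\qquad t_j\to0,\qquad\sigma_j/t_j\to0,\qquad t_j^2/(2\sigma_j)\to r. \tag{4}$$

The cone $T_{2,W}$ is the closed convex cone generated by

$$(z,rvv^T),\qquad v\in\mathrm{lin}(T_1),\quad(z,r)\in T_2^{proj}(v). \tag{5}$$

Taking $v=0$ gives $T_1\times\{0\}\subseteq T_{2,W}$, so this agrees with [7, (17)].

In [7], $\mathrm{lin}(T_1)$ is the largest subspace contained in $T_1$. If there is none, one may read $T_1\cap-T_1$. The choice does not matter here: our upper bounds use only $\mathrm{lin}(T_1)\subseteq T_1\cap-T_1$, and $T_1\cap S$ is a subspace in all our examples.

Taylor expansion along (4) gives $T_{2,W}\subseteq L_{2,W}$ and $N_2\subseteq T_{2,W}^\circ$, as noted in [7]. Thus (A) implies (W).

**Definition 2.1.** *For an admissible $f$ and $\varepsilon>0$, let*

$$M_f(\varepsilon)=\inf\{\|\lambda\|:\lambda\in\Lambda_f,\ \nabla^2f(0)+H(\lambda)\succeq-\varepsilon I\text{ on }S\},$$

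*with $\inf\emptyset=+\infty$. A class of systems has* exact exponent *$\kappa\ge0$ if*

1. *$M_f(\varepsilon)=O(\varepsilon^{-\kappa})$ as $\varepsilon\downarrow0$, for each system in the class and each admissible $f$;*
2. *when $\kappa>0$, some system in the class has an admissible $f$ with $M_f(\varepsilon)\ge c\,\varepsilon^{-\kappa}$ for all small $\varepsilon$.*

The constants may depend on the system and on $f$. By compactness, WSOC holds if, and only if, $M_f$ is bounded. Hence exponent zero means that WSOC holds for every admissible objective.

### 2.1 Preliminaries and Auxiliary Results

We use the following result of [6], restated as [7, Theorem 2.1].

**Theorem 2.1.** *The elements of $N_2$ are exactly the pairs $(-\nabla f(0),-\nabla^2f(0))$, where $f$ is $C^2$ and $0$ is a global minimizer of $f$ on $\Omega$.*

It provides the objectives for our lower bounds. Consider the nonempty polyhedron

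$$\Lambda_*=\Big\{\lambda\in K^\circ:J^T\lambda=\sum_{j=1}^p\nabla g_j(0)\Big\},$$

whose recession cone is $\Lambda_0$.

**Lemma 2.1.** *Let $\bar\lambda\in\Lambda_*$, and let $Y$ be symmetric with $Yv^2=0$ for all $v\in T_1\cap S$. Then some admissible $f$ has $\Lambda_f=\Lambda_*$ and $\nabla^2f(0)=Y-H(\bar\lambda)$.*

*Proof.* Set $f_0(x)=-\langle\bar\lambda,G(x)\rangle+\frac12Yx^2$. Let nonzero feasible points $x$ tend to $0$ with $x/\|x\|\to v$.

If $v\notin S$, then $\langle\nabla f_0(0),v\rangle=-\sum_j\langle\nabla g_j(0),v\rangle>0$, so eventually $f_0(x)>0$. If $v\in S$, then $f_0(x)\ge\frac12Yx^2=o(\|x\|^2)$. Hence $(-\nabla f_0(0),-\nabla^2f_0(0))\in N_2$, and Theorem 2.1 applies. □

Next we apply facial reduction to the singular multipliers, starting from $S_0=S$. Suppose that, for some $\nu\in\Lambda_0$, the restriction of $H(\nu)$ to $S_{i-1}$ is positive semidefinite and nonzero. Choose such a multiplier $\nu_i$ for which this restriction has maximal rank, and put

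$$S_i=\{x\in S_{i-1}:H(\nu_i)x^2=0\}.$$

The process stops after some number $\delta\ge0$ of steps. We fix one such sequence and write $V=S_\delta$ and $U=S\cap V^\perp$.

**Lemma 2.2.**

(a) *$\delta\le\min\{k,\ s-\dim V\}$.*

(b) *$H(\nu)v^2\le0$ for all $\nu\in\Lambda_0$ and $v\in T_1$. Consequently, $T_1\cap S\subseteq V$.*

(c) *Some $Z_0\succeq0$ with range $V$ satisfies $\langle H(\nu),Z_0\rangle\le0$ for all $\nu\in\Lambda_0$.*

*Proof.* (a) Each step lowers the dimension. Moreover, the forms $H(\nu_j)$ with $j<i$ vanish on $S_{i-1}$, while $H(\nu_i)$ does not. Hence the $\nu_i$ are linearly independent.

(b) On $\Omega$ we have $0\ge\langle\nu,G(x)\rangle=\frac12H(\nu)x^2+o(\|x\|^2)$. This gives the inequality, and induction then gives $T_1\cap S\subseteq S_i$.

(c) Assume $V\ne\{0\}$. The restrictions to $V$ of the forms $H(\nu)$, $\nu\in\Lambda_0$, make up a polyhedral cone. It misses the compact convex set of matrices of trace one in $\mathrm{Sym}_+(V)$. Strict separation gives $Z_0$. □

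The last lemma is a dual form of Sturm's estimate [13]; compare also [8]. A direct proof is in the appendix.

**Lemma 2.3.** *Let $E_0\supseteq\dots\supseteq E_\delta$ be subspaces and $A,P_1,\dots,P_\delta$ symmetric matrices. Suppose that $P_i\succeq0$ on $E_{i-1}$ and $E_i=\{x\in E_{i-1}:P_ix^2=0\}$.*

(a) *If $A\succeq0$ on $E_\delta$, then for $0<\varepsilon\le1$ there are $t_i\ge0$ of order $O(\varepsilon^{-(2^\delta-1)})$ with $A+\sum t_iP_i\succeq-\varepsilon I$ on $E_0$.*

(b) *If $E_\delta=\{0\}$, then $A+\sum t_iP_i$ is positive definite on $E_0$ for some $t_i\ge0$.*

## 3 Exact Growth Rates for the Multiplier

### 3.1 Upper Bounds

We begin with what (W) does guarantee.

**Proposition 3.1.** *Assume (W) and let $f$ be admissible. Then some $\lambda\in\Lambda_f$ satisfies $\nabla^2f(0)+H(\lambda)\succeq0$ on $V$, and*

$$M_f(\varepsilon)=O\big(\varepsilon^{-(2^\delta-1)}\big).$$

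*If $V=\{0\}$, then WSOC holds.*

*Proof.* Put $B=\nabla^2f(0)$. By (W), $\langle\nabla f(0),z\rangle+\langle B,Z\rangle\ge0$ on $L_{2,W}$. Taking $Z=0$, Farkas' lemma gives $\Lambda_f\ne\emptyset$. For $Z\in\mathrm{Sym}_+(S)$, linear programming duality then gives

$$\sup_{\lambda\in\Lambda_f}\langle B+H(\lambda),Z\rangle=\langle B,Z\rangle+\inf\{\langle\nabla f(0),z\rangle:Jz+Q(Z)\in K\}\ge0. \tag{6}$$

The restrictions to $V$ of the forms $B+H(\lambda)$, $\lambda\in\Lambda_f$, make up a polyhedron. Its recession cone consists of the restrictions of $H(\nu)$, $\nu\in\Lambda_0$, and so meets $\mathrm{Sym}_+(V)$ only at zero.

Disjoint nonempty closed convex sets with no common recession direction can be strongly separated [12, Corollary 11.4.1]. If the polyhedron missed $\mathrm{Sym}_+(V)$, we would therefore obtain a $Z\in\mathrm{Sym}_+(V)$ violating (6). This proves the first claim. The others follow from Lemma 2.3 with $E_i=S_i$ and $P_i=H(\nu_i)$, because $\Lambda_f+\Lambda_0\subseteq\Lambda_f$. □

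In particular, (W) does imply WSOC at minimizers with quadratic growth: apply the proposition to $f-c\|x\|^2$.

The next two results restrict the reduction by using the geometry of $\Omega$.

**Proposition 3.2.** *Assume Guignard's CQ. If $\ell=0$, then $\delta=0$. If $\ell=1$ and $\dim V=1$, then $\delta\le1$.*

*Proof.* Guignard's CQ implies that

$$\text{a linear function that is nonpositive on }T_1\text{ vanishes on }S. \tag{7}$$

If $\ell=0$, then $T_1\subseteq V$ by Lemma 2.2(b), and (7) gives $V=S$.

Now let $\ell=1$, $V=\mathbb Re$ and $\delta\ge1$. We have $L_1=S+\mathbb R_+a$ with $a\perp S$, and we take $\|a\|=\|e\|=1$. Write points of $L_1$ as $x=x_0e+u+ya$, with $u\in U$ and $y\ge0$. Let

$$\Sigma=\{x\in T_1:\|x\|=1,\ y>0\}.$$

We first show that $\Sigma$ cannot accumulate at both $e$ and $-e$. The form $H(\nu_1)$ is positive semidefinite on $S$ and vanishes at $e$. Hence

$$H(\nu_1)x^2=H(\nu_1)u^2+y\,\beta(x)$$

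with $\beta$ linear. Also, $H(\nu_1)u^2\ge\gamma(u)^2$ for some nonzero linear function $\gamma$ on $U$. By Lemma 2.2(b), $\beta\le0$ on $\Sigma$.

Suppose $\beta(e)=0$. Then $\beta\le0$ on all of $T_1$, so $\beta$ is a multiple of $y$ by (7). It follows that $\gamma(u)\le Cy$ on $T_1$, contradicting (7). Changing the sign of $e$ if necessary, we thus have $\beta(e)<0$. Therefore the closure of $\Sigma$ meets $S$ at most in $e$.

Apply Lemma 2.3(b) with $A=0$, $P_i=H(\nu_i)$ and $E_i=U\cap S_i$. It gives a nonnegative combination $\nu$ of the $\nu_i$ such that $H(\nu)$ is positive definite on $U$. Note that $H(\nu)e^2=0$. With $\alpha(u)=\langle H(\nu)e,u\rangle$, we get

$$0\ge H(\nu)x^2\ge2x_0\alpha(u)-Cy\qquad(x\in\Sigma).$$

Thus $\alpha(u)\le Cy$ on the part of $\Sigma$ where $x_0\ge1/2$. On the rest of $\Sigma$, compactness shows that $y$ is bounded away from zero, so the same inequality holds with a larger $C$. It also holds on $T_1\cap S$, where $u=0$. By (7), $\alpha=0$.

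Consequently, $H(\nu)$ is positive semidefinite of rank $s-1$ on $S$. Since $\nu_1$ was chosen with maximal rank, $S_1=V$ and $\delta=1$. □

**Proposition 3.3.** *If $n\ge2$, $G$ is $C^4$, (A) holds and $J=0$, then $\dim V\ne1$.*

*Proof.* Suppose $V=\mathbb Re$ with $\|e\|=1$. Since $S=\mathbb R^n$, we have $\delta\ge1$ and $T_1\subseteq V$.

Both $e$ and $-e$ lie in $T_1$. Otherwise one of the functions $\pm\langle e,x\rangle$ would be admissible. It would have no Lagrange multiplier, contrary to Proposition 3.1.

Write $x=x_0e+u$ with $u\in U$. Expanding $\langle\nu_1,G(x)\rangle\le0$ gives, for feasible $x$ near $0$,

$$\gamma(u)^2+bx_0^3+x_0^2\alpha(u)\le C\big(\|x\|\|u\|^2+\|x\|^4\big), \tag{8}$$

where $b\in\mathbb R$, the functions $\alpha$ and $\gamma$ are linear, and $\gamma\ne0$. Drop the first term, divide by $\|x\|^3$, and approach $0$ in the directions $\pm e$. This gives $b=0$.

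Extend $\alpha$ and $\gamma$ linearly to $\mathbb R^n$ by $\alpha(e)=\gamma(e)=0$. Consider a generator (5). If $v=0$, then $z\in T_1\subseteq V$, so $\alpha(z)=\gamma(z)=0$. If $v\ne0$, the points $x=t_jv+\sigma_jz_j$ of (4) satisfy

$$\|u\|=O(\sigma_j),\qquad \frac{\sigma_j}{\|x\|}\to0,\qquad \frac{x_0^2}{\|x\|^2}\to1,\qquad\frac{\|x\|^2}{\sigma_j}\to2r\|v\|^2.$$

Dividing (8) by $\sigma_j\|x\|^2$ gives $\alpha(z)\le Cr\|v\|^2$. If $\alpha=0$, dividing instead by $\sigma_j^2$ gives $\gamma(z)\le Cr\|v\|^2$.

In either case, a nonzero linear function of $z$ is bounded above by $C\operatorname{tr}Z$ on all generators, and hence on $T_{2,W}$. This contradicts (A), because $\mathbb R^n\times\{0\}\subseteq L_{2,W}$. □

### 3.2 Lower Bounds and Exact Exponents

We now show that the preceding restrictions give the exact answer for every Jacobian.

**Theorem 3.1.** *Fix $n,m,p$ and $J\in\mathbb R^{(m+p)\times n}$, and define $s,\ell,k$ by (3). If $s\le1$, then (W) implies WSOC for every admissible objective. Suppose $s\ge2$.*

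(a) *The class of $C^2$ systems with Jacobian $J$ that satisfy (A) has exact exponent $2^d-1$, where $d=\min\{k,s-1\}$.*

(b) *The subclass that also satisfies Guignard's CQ has exact exponent $2^d-1$, where*

$$d=\begin{cases}0&\text{if }\ell=0,\\ \min\{k,s-2\}&\text{if }\ell=1\text{ and }s\ge3,\\ \min\{k,s-1\}&\text{otherwise.}\end{cases}$$

*The exponent in (b) is attained by quadratic constraints. Both statements also hold with (W) in place of (A).*

*Proof.* For the upper bounds, assume only (W). By Proposition 3.1 we may suppose $V\ne\{0\}$. Then $\delta\le\min\{k,s-1\}$ by Lemma 2.2(a), which also settles the case $s\le1$.

Under Guignard's CQ, Proposition 3.2 gives $\delta=0$ when $\ell=0$. When $\ell=1$ and $s\ge3$, either $\dim V\ge2$ or $\delta\le1$, and in both cases $\delta\le s-2$. Proposition 3.1 now gives all the upper bounds.

It remains to construct examples satisfying (A) when $d\ge1$.

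*Step 1: the systems.* Choose orthonormal vectors $e_0,\dots,e_d\in S$ and write $x_i=\langle e_i,x\rangle$. Put

$$E=\{x\in S:x_1=\dots=x_d=0\},\qquad D=L_1\cap S^\perp.$$

Then $L_1=S+D$ and $\dim D=\ell$. Define

$$\phi_i(x)=x_i^2-x_0x_{i+1}\ \ (1\le i<d),\qquad\phi_d(x)=x_d^2,\qquad \xi(\tau)=e_0+\sum_{i=1}^d\tau^{2^{i-1}}e_i.$$

We have $\phi_i(\xi(\tau))=0$ for $i<d$, and $\phi_d(\xi(\tau))=\tau^{2^d}$. Moreover,

$$Z\in\mathrm{Sym}_+(S),\quad\langle\nabla^2\phi_i,Z\rangle\le0\ \text{ for all }i\quad\Longrightarrow\quad Z\in\mathrm{Sym}_+(E). \tag{9}$$

Indeed, the inequalities for $i=d,\dots,1$ successively give $Ze_i=0$.

Since $d\le k$, there are linearly independent $\omega_1,\dots,\omega_d\in\Lambda_0$. Choose vectors $b_1,\dots,b_d$ with $\langle\omega_i,b_i\rangle=1$ and $\langle\omega_i,b_j\rangle=0$ for $i\ne j$. We take

$$G(x)=Jx+\sum_{i=1}^dq_i(x)b_i, \tag{10}$$

where the $C^2$ map $q=(q_1,\dots,q_d)$, specified below, has two properties:

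(i) $q_i(0)=0$, $\nabla q_i(0)=0$, and $\nabla^2q_i(0)$ agrees with $\nabla^2\phi_i$ as a form on $S$.

(ii) $q=0$ on $D$, and for each $v\in E$ we have $q(tv)=0$ along some sequence $t\downarrow0$.

Every zero of $q$ in $L_1$ is feasible, and $H(\omega_i)=\nabla^2q_i(0)$.

Let $(z,Z)\in L_{2,W}$. Pairing $Jz+Q(Z)\in K$ with the $\omega_i$ and using (9) gives $Z\in\mathrm{Sym}_+(E)$. Since $Q$ vanishes on this cone,

$$L_{2,W}=L_1\times\mathrm{Sym}_+(E).$$

Lemma 2.2(b) and (9), with $Z=vv^T$, give $T_1\cap S\subseteq E$. Property (ii) gives equality, so $\mathrm{lin}(T_1)=E$. It also shows that $T_{2,W}$ contains $D\times\{0\}$, $E\times\{0\}$, and $(0,vv^T)$ for all $v\in E$. Therefore (A) holds as soon as

$$(\pm e_j,0)\in T_{2,W}\qquad(1\le j\le d). \tag{11}$$

*Step 2: the choice of $q$ for (a).* Let $\theta:\mathbb R\to\mathrm{span}\{e_1,\dots,e_d\}$ be a smooth periodic curve through $0,\pm e_1,\dots,\pm e_d$. Put $\rho(t)=|t|^{7/4}\theta(\log|t|)$, with $\rho(0)=0$, and

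$$q_i(x)=\phi_i(x)-\phi_i\big(x_0e_0+\rho(x_0)\big).$$

For $j\le2$, the $j$-th derivative of the subtracted function is $O(|x_0|^{11/4-j})$ near zero. Hence $q$ is $C^2$ and (i) holds. Property (ii) holds because $\rho$ vanishes at $0$ and along sequences tending to $0$ from both sides.

The curve $te_0+\rho(t)$ is feasible. Let $t\downarrow0$ through values with $\theta(\log t)=\pm e_j$, and take $\sigma=t^{7/4}$ in (4). This gives $(\pm e_j,0)\in T_2^{proj}(e_0)$, which proves (11).

*Step 3: the choice of $q$ for (b).* Take $q_i=\phi_i$ for $i<d$. In each case below, $\eta$ is a linear function vanishing on $S$, and $\tau>0$ is arbitrary.

- If $\ell\ge2$, choose linearly independent $a_+,a_-\in D$ and $\eta$ with $\eta(a_\pm)=\pm1$. Set $q_d=x_d^2-x_0\eta(x)$. Then $q$ vanishes at $\pm\xi(\tau)+\tau^{2^d}a_\pm$.
- If $\ell=1$ and $s\ge3$, choose $a\in D$ and $\eta$ with $\eta(a)=1$. Since $d\le s-2$, there is a unit vector $e_*\in E$ orthogonal to $e_0$. Set $q_d=x_d^2-\langle e_*,x\rangle\eta(x)$. Then $q$ vanishes at $e_*\pm\xi(\tau)+\tau^{2^d}a$.
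- If $\ell=1$ and $s=2$, then $d=1$. With $a$ and $\eta$ as before, set $q_1=x_1^2-x_0\eta(x)$. Then $q$ vanishes at $e_0\pm\tau e_1+\tau^2a$. The constraints of (2) are of this form.

Properties (i) and (ii) hold in each case. The zeros of $q$ in $L_1$ form a feasible cone, so they lie in $T_1$.

Let $w\in T_1^\circ$. Then $w\perp E$, and the vectors above give $|\langle w,\xi(\tau)\rangle|\le C\tau^{2^d}$. The polynomial $\langle w,\xi(\tau)\rangle$ has degree less than $2^d$, so it is zero. Hence $w\perp S$. As $D\subseteq T_1$, we get $w\in L_1^\circ$.

This proves Guignard's CQ. The closed convex hull of $T_1$ is therefore $L_1$, which gives (11).

*Step 4: the objective.* Let $Yx^2=x_0x_1$, which vanishes on $E$. Fix $\bar\lambda\in\Lambda_*$ and take $f$ from Lemma 2.1. Suppose that $\nabla^2f(0)+H(\lambda)\succeq-\varepsilon I$ on $S$. For $0<\tau\le1/2$ we have $\|\xi(-\tau)\|^2\le2$, so evaluation at $\xi(-\tau)$ gives

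$$-\tau+2\langle\lambda-\bar\lambda,b_d\rangle\tau^{2^d}\ge-2\varepsilon.$$

For $\varepsilon\le1/8$, the choice $\tau=4\varepsilon$ yields

$$\langle\lambda-\bar\lambda,b_d\rangle\ge\varepsilon\,(4\varepsilon)^{-2^d}. \tag{12}$$

Thus $M_f(\varepsilon)\ge c\,\varepsilon^{-(2^d-1)}$ for small $\varepsilon$. □

By Theorem 3.1, condition (A) guarantees WSOC for all $C^2$ systems with a given Jacobian if, and only if, MFCQ holds or $\dim S\le1$. No other assumption on the gradients at the point can make (A) sufficient for WSOC.

We next fix only the number of variables.

**Theorem 3.2.** *Let $n\ge4$. The classes of $C^2$ systems in $n$ variables that satisfy (A) and one of the assumptions in Table 1 have the exact exponents listed there.*

| Additional assumption | Exact exponent | Attained by |
|---|---|---|
| None | $2^{n-1}-1$ | $C^3$ constraints |
| $C^4$ constraints | $2^{n-2}-1$ | quadratic constraints |
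| Guignard's CQ | $2^{n-3}-1$ | quadratic constraints |
| Abadie's CQ | $0$ | |

Table 1: Growth of the multiplier under the Abadie-type condition (A).

*Proof.* The upper bound in the first row follows from Theorem 3.1(a). For the second row, we may assume $V\ne\{0\}$. Then $\delta\le n-2$ unless $s=n$ and $\dim V=1$, a case excluded by Proposition 3.3.

The third row follows from Theorem 3.1(b), since $s+\ell\le n$. Equality is obtained with inequality constraints whose Jacobian has two independent rows and $n-3$ zero rows. In the fourth row, Lemma 2.2(b) gives $V=S$, so $\delta=0$.

It remains to give examples for the first two rows. We use the notation of Step 1, with $x_0,\dots,x_d$ as coordinates. Both systems contain the constraints $\phi_i\le0$ for $i<d$. They are completed, respectively, by

$$x_d^2-|x_0|^{7/2}\le0\qquad(d=n-1), \tag{13}$$

$$x_d^2-x_0y\le0,\qquad y-x_0^2\le0,\qquad-y-x_0^2\le0\qquad(d=n-2). \tag{14}$$

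In both systems $L_1=S$ and the $x_0$-axis is feasible. Hence $T_1=\mathbb Re_0$, by Lemma 2.2(b) and (9). Also by (9), $L_{2,W}$ is generated by $(\pm e_j,0)$, $0\le j\le d$, together with $(0,e_0e_0^T)$ for (13), or $(\pm2e_y,e_0e_0^T)$ for (14).

The axis gives $(\pm e_0,0),(0,e_0e_0^T)\in T_{2,W}$. For (14), the feasible points $\pm(te_0+t^2e_y)$, $t>0$, give $(\pm2e_y,e_0e_0^T)\in T_{2,W}$. For $1\le j\le d$ and $0<t<1$, consider

$$x=\pm t\Big(e_0+\sum_{i=j}^d\tau^{2^{i-j}}e_i\Big),\qquad\tau=t^{3/4}.$$

These points satisfy $\phi_i\le0$ for $i<d$, and $x_d^2\le t^{7/2}$. Thus they are feasible for (13). They are feasible for (14) with $y=x_d^2/x_0$, since then $|y|\le t^{5/2}$. They have the form $\pm te_0+t^{7/4}(\pm e_j+o(1))$, so $(\pm e_j,0)\in T_{2,W}$. This proves (A).

Here $0\in\Lambda_*$, and we take the objective of Step 4 with $\bar\lambda=0$. Let $\lambda_d$ be the multiplier of the first constraint in (13) or (14). Every $\lambda\ge0$ satisfies $H(\lambda)\xi(-\tau)^2\le2\lambda_d\tau^{2^d}$. The argument for (12) therefore gives $\lambda_d\ge\varepsilon(4\varepsilon)^{-2^d}$. □

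The second and third exponents are also attained with entirely polynomial data. For the second, use system (14). For the third, put $d=n-3$ and use

$$\phi_i\le0\ \ (i<d),\qquad x_d^2-x_0(y_1-y_2)\le0,\qquad -y_1\le0,\qquad-y_2\le0,$$

which is the first case of Step 3.

In either system, add the constraint $-x_0x_1^3\le0$. Its first and second derivatives vanish at $0$, and all feasible points used in the proofs satisfy it. The CQs are therefore preserved, and $f=x_0x_1/2$ becomes admissible.

The bound $\lambda_d\ge\varepsilon(4\varepsilon)^{-2^d}$ holds as before. It does not use the equation $\nabla f(0)+J^T\lambda=0$, so relaxing that equation does not help. With twelve variables and $\varepsilon=10^{-2}$, it requires a multiplier larger than $10^{700}$, although (A) and Guignard's CQ both hold.

### 3.3 The Weakest Constraint Qualification for WSOC

We finally consider an individual system. Following the pattern of Pataki's criterion [10, Theorem 2], we introduce this condition:

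**(P)** If $Y\in\mathrm{Sym}(S)$ satisfies $Y\succeq0$ on $U$ and $\langle H(\nu),Y\rangle\le0$ for all $\nu\in\Lambda_0$, then $Y\in\mathrm{Sym}(V)$.

It involves only the first and second derivatives of the constraints at $0$.

**Theorem 3.3.** *For a $C^2$ system, WSOC holds for every admissible objective if, and only if, (W) and (P) hold. If (P) fails, some admissible $f$ has $M_f(\varepsilon)\ge c/\varepsilon$ for all small $\varepsilon$. Under Guignard's CQ, (P) is equivalent to $V=S$.*

*Proof.* Suppose that $\lambda$ satisfies WSOC for $f$, and let $(z,Z)\in L_{2,W}$. Then

$$\langle\nabla f(0),z\rangle+\langle\nabla^2f(0),Z\rangle=\langle\nabla^2f(0)+H(\lambda),Z\rangle-\langle\lambda,Jz+Q(Z)\rangle\ge0.$$

By Theorem 2.1, (W) is necessary, as stated in [7].

Now let $Y$ violate (P). Let $\Pi_V$ and $\Pi_U$ be the orthogonal projectors onto $V$ and $U$, and put $Y'=Y-\Pi_VY\Pi_V\ne0$. Take $Z_0$ from Lemma 2.2(c). The form $Y'$ vanishes on $V$, so $\langle Y',Z_0\rangle=0$ and $\langle Y',Y\rangle=\|Y'\|^2$. Taking a Schur complement shows that, for a large $C$ and all small $t>0$,

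$$Z_t=Z_0+tY+Ct^2\Pi_U\in\mathrm{Sym}_+(S).$$

The linear functions $\langle H(\lambda),Z_0\rangle$ and $\langle H(\lambda),Y\rangle$ are nonpositive on $\Lambda_0$, so they are bounded above on $\Lambda_*$. Let $\bar\lambda$ maximize the first over $\Lambda_*$. Choose $\beta$ so large that

$$\langle H(\lambda-\bar\lambda),Y\rangle-\beta\|Y'\|^2\le-1\qquad(\lambda\in\Lambda_*).$$

Lemma 2.1 gives an admissible $f$ with $\Lambda_f=\Lambda_*$ and Hessian $-\beta Y'-H(\bar\lambda)$. If $\lambda\in\Lambda_f$ and $\nabla^2f(0)+H(\lambda)\succeq-\varepsilon I$ on $S$, then

$$-C_1\varepsilon\le\langle\nabla^2f(0)+H(\lambda),Z_t\rangle\le-t+C_2(1+\|\lambda\|)t^2,$$

where $C_1,C_2>0$ do not depend on $\lambda$, $t$ or $\varepsilon$. Taking $t=2C_1\varepsilon$ gives $M_f(\varepsilon)\ge c/\varepsilon$ for small $\varepsilon$. In particular, (P) is necessary.

Assume (P) for the converse, and work in $\mathrm{Sym}(S)$. Let $\mathcal N=\mathrm{Sym}(V)^\perp$ be the space of forms vanishing on $V$. Let $\mathcal H$ be the polyhedral cone of restrictions to $S$ of the forms $H(\nu)$, $\nu\in\Lambda_0$. The convex cone

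$$\mathcal C=(\mathcal H\cap\mathcal N)-\mathrm{Sym}_+(U)\subseteq\mathcal N$$

has polar

$$\mathcal C^\circ=\{Y\in\mathcal H^\circ+\mathrm{Sym}(V):Y\succeq0\text{ on }U\}=\mathrm{Sym}(V),$$

where the last equality follows from (P). Hence $\mathcal C$ is dense in $\mathcal N$, and by convexity it equals $\mathcal N$. In particular,

$$\text{for each }F\in\mathcal N\text{ there is }\nu\in\Lambda_0\text{ with }H(\nu)\succeq F\text{ on }S. \tag{15}$$

If (W) also holds and $f$ is admissible, Proposition 3.1 gives $\lambda\in\Lambda_f$ with $A=\nabla^2f(0)+H(\lambda)\succeq0$ on $V$. Apply (15) to the restriction of $\Pi_VA\Pi_V-A$ to $S$. Then $\lambda+\nu$ satisfies WSOC.

Finally, $V=S$ clearly implies (P). Assume (P) and Guignard's CQ, and let $u\in U$. For $v\in S$, the form $\langle u,x\rangle\langle v,x\rangle$ belongs to $\mathcal N$. By (15) and Lemma 2.2(b), every unit vector $x\in T_1$ satisfies

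$$\langle u,x\rangle\langle v,x\rangle\le C\operatorname{dist}(x,S).$$

This inequality is also true for $v\in S^\perp$. Let $v$ run through orthonormal bases of $S$ and $S^\perp$, with both signs. Since $T_1\subseteq L_1$, we obtain

$$\langle u,x\rangle\le C\operatorname{dist}(x,S)\le-C'\sum_j\langle\nabla g_j(0),x\rangle\qquad(x\in T_1)$$

for some $C'>0$. By (7), $u=0$. Hence $V=S$. □

## 4 Conclusions

Conditions (A) and (W) give WSOC with any positive tolerance, but the multiplier they provide may grow like a power of $1/\varepsilon$ whose exponent is exponential in the dimension. Polynomial data and Guignard's CQ do not prevent this. Under either condition, the growth disappears if MFCQ or Abadie's CQ holds, or if the minimizer has quadratic growth. Our examples do not affect Theorem 3.2 of [7], or the results of that paper on the strong second-order condition.

For $C^2$ constraints, the exact exponent under (A) depends on the Jacobian only through two dimensions, or three when Guignard's CQ is imposed. For $C^4$ constraints without Guignard's CQ, we have determined it as a function of $n$, but not for each Jacobian.

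## A Proof of Lemma 2.3

For (a), put $\eta_i=2^{i-\delta}\varepsilon$ and $A_\delta=A+\varepsilon I$. By downward induction, we construct $A_{i-1}=A_i+t_iP_i$ so that $A_i\succeq\eta_iI$ on $E_i$ for every $i$. This holds for $i=\delta$.

Suppose it holds for some $i\ge1$. Let $R_i=1+\|A_i\|_2$, where $\|\cdot\|_2$ is the operator norm. Write $x\in E_{i-1}$ as $v+u$, with $v\in E_i$ and $u\perp E_i$. Since $\eta_i=2\eta_{i-1}$,

$$A_ix^2\ge\eta_i\|v\|^2-2R_i\|u\|\|v\|-R_i\|u\|^2\ge\eta_{i-1}\|v\|^2-\Big(\frac{R_i^2}{\eta_{i-1}}+R_i\Big)\|u\|^2.$$

Also, $P_ix^2=P_iu^2\ge c_i\|u\|^2$, where $c_i>0$ does not depend on $\varepsilon$. As $\eta_{i-1}\le1\le R_i$, the choice

$$t_i=\frac{3R_i^2}{c_i\eta_{i-1}}$$

gives $A_{i-1}\succeq\eta_{i-1}I$ on $E_{i-1}$.

We have $R_\delta=O(1)$, and both $t_i$ and $R_{i-1}$ are $O(R_i^2/\varepsilon)$. By induction, $R_i=O(\varepsilon^{-(2^{\delta-i}-1)})$, so every $t_i$ is $O(\varepsilon^{-(2^\delta-1)})$. The inequality $A_0\succeq0$ on $E_0$ proves (a).

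For (b), apply (a) to $A-2I$ with $\varepsilon=1$. □
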